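# Weak sharp minima beyond linear growth: slope inequalities of optimal order for a prescribed solution set

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $f$ be a lower semicontinuous (lsc) convex function on a Banach space, with minimum value $0$ attained on the set $S$. Following Burke and Ferris [5], $S$ is a set of weak sharp minima if $f\ge\alpha d_S$ for some $\alpha>0$. Zălinescu [13, Th. 2.1] compares nine forms of this property. In every Banach space it is equivalent to a slope condition: all subgradients at points outside $S$ have norm at least $\alpha$. In reflexive spaces he also characterizes it by directional derivatives.

Replacing linear growth by $f\ge\psi(d_S)$ leads to the conditioned functions of [6]. The corresponding slope condition is the Kurdyka–Łojasiewicz inequality
$$\varphi'(f(x))\,\|x^*\|\ge1\qquad\text{whenever }x^*\in\partial f(x),\ 0<f(x)<T.\tag{1}$$
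Working in Hilbert spaces, Bolte, Daniilidis, Ley and Mazet [3, Th. 30] derived (1) from growth under a hypothesis equivalent to $\int_0|\log\psi(r)|\,dr<\infty$. They also found a convex function on the plane for which (1) fails for every $\varphi$. Bolte, Nguyen, Peypouquet and Suter [4, Th. 5] showed that $\varphi$ can be a multiple of $\psi^{-1}$ when $\psi^{-1}$ has moderate behaviour. These are sufficient conditions, and they make no use of the shape of $S$.

We fix both $S$ and $\psi$ and determine which slope inequality follows from growth. Theorem 2.2 gives the worst-case size of the best $\varphi$, up to absolute constants, for every Banach space, every nonempty proper closed convex subset $S$ and every convex gauge $\psi$. In particular, it decides when the implication from growth to slope in [13, Th. 2.1] survives.

Theorem 3.1 makes the answer explicit in dimension $n\ge2$. For compact $S$ and small $R$, the worst-case value of the best $\varphi$ at the level $\psi(R)$ is comparable to
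$$\int_0^R\min\Big\{u(r),\ V_S(r)^{\frac2{n+1}}u(r)^{\frac{n-1}{n+1}}\Big\}\,dr,\qquad u(r):=\log_2\frac{\psi(R)}{\psi(r)},$$
with constants independent of $\psi$ and $R$. Here $V_S(r)$ is a volume in the Hilbert geometry of $S$. It follows that the critical exponent for the growth $\exp(-d_S^{-\beta})$ is determined by $n$ and the volume entropy of that geometry.

In what follows $X$ is a real Banach space and $\Gamma(X)$ is the class of proper lsc convex functions on $X$. We write $d_A=d(\cdot,A)$ and $\sigma_A$ for the distance function and the support function of $A$. For nonempty convex sets $A\subset A'$, the Hahn–Banach theorem gives
$$e(A',A):=\sup_{x\in A'}d_A(x)=\sup\{\sigma_{A'}(\xi)-\sigma_A(\xi)\mid \|\xi\|\le1,\ \sigma_A(\xi)<\infty\}.\tag{2}$$
The set $S\ne X$ is nonempty, closed and convex, and $S^r:=[d_S\le r]$. A *gauge* is a convex function $\psi:[0,\infty[\to[0,\infty[$ vanishing exactly at $0$. Its inverse, denoted by $\omega$, is concave. We put
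$$\Gamma(S,\psi):=\{f\in\Gamma(X)\mid f=0\text{ on }S,\ f\ge\psi(d_S)\}.$$
For $T\in\,]0,\infty]$, let $\mathcal K_T$ consist of the continuous functions $\varphi$ on $[0,T[$ which vanish at $0$ and are $C^1$ with $\varphi'>0$ on $]0,T[$. A function in some $\mathcal K_T$ satisfying (1) is called *desingularizing* for $f$. Note that (1) is required uniformly along $S$, even if $S$ is unbounded.

## 2 Conditioned convex functions in Banach spaces

For $f\in\Gamma(X)$ with $\min f=0$ and $\operatorname{argmin}f=S$, put $S_t:=[f\le t]$, $f_t:=\max\{f-t,0\}$ and
$$\kappa_f(t):=\sup_{s>t}\frac{e(S_s,S_t)}{s-t},\qquad \Lambda_f(t):=\int_0^t\kappa_f(s)\,ds .$$
Thus $\kappa_f(t)$ is the best constant in the global error bound for the inequality $f\le t$. It equals $1/l_f(t)$ in the notation of [13], and it is nonincreasing [13, Prop. 3.6]. So $\Lambda_f$ is finite everywhere as soon as it is finite at one $t>0$.

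The first statement is essentially known. It shows that $\Lambda_f$ is the quantity to estimate.

**Proposition 2.1** *For such an $f$ and for $\varphi\in\mathcal K_T$, consider the conditions:*

(i) $\forall t\in\,]0,T[,\ \forall x\in X:\ d(x,S_t)\le\varphi'(t)f_t(x)$;

(ii) *(1) holds;*

(iii) $\forall t\in\,]0,T[,\ \forall y\in S_t,\ \forall v\in X:\ d(v,\operatorname{cl\,cone}(S_t-y))\le\varphi'(t)f_t'(y,v)$;

(iv) $\forall x\in[f<T]:\ d_S(x)\le\varphi(f(x))$.

*Then* (i) ⇔ (ii) ⇒ (iv), *and* (i) ⇔ (iii) *if $X$ is reflexive. Moreover, $f$ has a desingularizing function iff $\Lambda_f$ is finite. In that case $\Lambda_f$ is the pointwise infimum of these functions, and also of the concave ones with $T=\infty$.*

*Proof.* (i) ⇒ (ii) If $x^*\in\partial f(x)$ and $0<t<f(x)<T$, then
$$f(x)-t\le\|x^*\|\,d(x,S_t)\le\|x^*\|\varphi'(t)(f(x)-t).$$
Divide by $f(x)-t$ and let $t\uparrow f(x)$.

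(ii) ⇒ (i) Suppose that $\kappa_f(t)>\gamma>\varphi'(t)$, and take $s>t$ with $e(S_s,S_t)>\gamma(s-t)$. For $0<\lambda<1$ we have $(1-\lambda)S_t+\lambda S_s\subset S_{t+\lambda(s-t)}$. By (2), the inequality therefore persists when $s$ decreases towards $t$. So we may assume that $s<T$ and $\varphi'<\gamma$ on $[t,s]$.

Choose $x\in S_s$ with $d(x,S_t)>\gamma(s-t)$. Ekeland's principle for $f_t$ gives $y\in S_s$ with $\|y-x\|\le\gamma(s-t)$ which minimizes $f_t+\gamma^{-1}\|\cdot-y\|$. Since $y\notin S_t$, the set $\partial f(y)=\partial f_t(y)$ contains an element of norm at most $1/\gamma$. This contradicts (1).

For reflexive $X$, the equivalence (i) ⇔ (iii) is the equivalence (i) ⇔ (ix) of [13, Th. 2.1], applied to $f_t$ with $\alpha=1/\varphi'(t)$.

Condition (i) means that $\kappa_f\le\varphi'$, so it gives $\Lambda_f\le\varphi$. Conversely, let $\Lambda_f$ be finite and $0<\eta<1$. The formula
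$$\varphi'(t):=\eta+\eta^{-1}\int_{1-\eta}^1\kappa_f(\tau t)\,d\tau$$
defines a concave $\varphi\in\mathcal K_\infty$ with $\varphi'\ge\kappa_f$ and $\varphi(t)\le\eta t+\Lambda_f(t)/(1-\eta)$.

Finally, (i) ⇒ (iv) follows from the fact that, when $\Lambda_f$ is finite,
$$e(S_t,S_s)\le\Lambda_f(t)-\Lambda_f(s)\qquad(0\le s<t).\tag{3}$$
For $s>0$, subdivide $[s,t]$, use the triangle inequality and pass to the limit in the Riemann sums. For $s=0$, take $\eta>0$, $x_0\in S_t$ and $t_i:=2^{-i}t$. Choose $x_{i+1}\in S_{t_{i+1}}$ within $\Lambda_f(t_i)-\Lambda_f(t_{i+1})+2^{-i}\eta$ of $x_i$. The sequence converges to a point of $S$ within $\Lambda_f(t)+2\eta$ of $x_0$. □

Our object of study is therefore
$$\Phi(R):=\sup\{\Lambda_f(\psi(R))\mid f\in\Gamma(S,\psi)\}.$$
The set $S$ will enter through the lengths of chains of convex sets:
$$L(r,N):=\sup\Big\{\sum_{i=1}^Ne(A_i,A_{i-1})\ \Big|\ S\subset A_0\subset\dots\subset A_N\subset S^r,\ A_i\text{ convex}\Big\}.$$
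Given $R>0$, put
$$r_j:=2^{-j}R,\qquad T_j:=\psi(r_j),\qquad N_j:=\Big\lfloor\log_2\frac{T_j}{T_{j+1}}\Big\rfloor,\qquad J(R):=\sum_{j\ge0}L(r_j,N_j).$$
Convexity of $\psi$ gives $N_j\ge1$.

**Theorem 2.2** *Let $X$ be a Banach space, $S\neq X$ a nonempty closed convex set, $\psi$ a gauge and $R>0$. Then*
$$\tfrac1{256}J(R)\le\Phi(R)\le3J(R).\tag{4}$$
*Moreover, the following are equivalent:*

(i) *every $f\in\Gamma(S,\psi)$ has a desingularizing function;*

(ii) *every continuous convex $f$ with $\psi(d_S)\le f\le\psi(2d_S)$ has a desingularizing function;*

(iii) $\Phi(R)<\infty$;

(iv) $J(R)<\infty$.

The proof is easiest in terms of support functions. Let $\Xi$ be the nonempty set of unit functionals $\xi$ with $\sigma_S(\xi)<\infty$. To a convex set $A$ with $S\subset A\subset S^r$ for some $r$, associate the function $h_A:=\sigma_A-\sigma_S$ on $\Xi$. It determines $\operatorname{cl}A$.

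These functions form a convex set $\mathcal H$, because convex combinations correspond to Minkowski combinations. The set $\mathcal H$ contains $0$ and is stable under addition of nonnegative constants, which corresponds to adding balls. By (2), $L(r,N)$ is the supremum of $\sum_i\|h_i-h_{i-1}\|_\infty$ over the chains $0\le h_0\le\dots\le h_N\le r$ in $\mathcal H$.

**Lemma 2.3** *The function $L$ is nondecreasing in both variables, $L(r,1)=r$, and $L(r,N+1)\le2L(r,N)$. For $0<\lambda\le1$ and integers $m\ge1$,*
$$\lambda L(r,N)\le L(\lambda r,N),\qquad mL(r,N)\le L(mr,mN).\tag{5}$$

*Proof.* A single step has length at most $r$, and the step from $0$ to $r$ has exactly this length. This gives the first assertions. For the first inequality in (5), multiply a chain by $\lambda$. For the second, concatenate its translates by $0,r,\dots,(m-1)r$, omitting the initial member of each translate after the first. □

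*Proof of Theorem 2.2.* Let $f\in\Gamma(S,\psi)$. Then $S_t\subset S^{\omega(t)}$, and $t\mapsto h_{S_t}(\xi)$ is concave for each $\xi\in\Xi$. Comparing difference quotients, we get
$$\kappa_f(t)\le\frac{e(S_t,S_s)}{t-s}\qquad(0\le s<t).\tag{6}$$
In particular, $t\kappa_f(t)\le2e(S_t,S_{t/2})$. Since $T_{j+1}>2^{-N_j-1}T_j$,
$$\int_{T_{j+1}}^{T_j}\kappa_f\le\int_{T_j/2}^{T_j}\sum_{m=0}^{N_j}2^{-m}\tau\,\kappa_f(2^{-m}\tau)\,\frac{d\tau}{\tau}\le2\ln2\cdot L(r_j,N_j+1)\le3L(r_j,N_j).$$
Summing over $j$ gives the upper bound in (4).

We now construct one function $f$ as in (ii) with $\Lambda_f(T_0)\ge J(R)/256$. This will give the lower bound and (ii) ⇒ (iv). The implications (iv) ⇒ (iii) ⇒ (i) ⇒ (ii) follow from the upper bound and Proposition 2.1.

Let $\mathcal J:=\{0\}\cup\{j\mid N_j\ge2\}$. The indices outside $\mathcal J$ contribute at most $\sum_{j\ge1}r_j=R\le L(r_0,N_0)$ to $J(R)$. Hence those in $\mathcal J$ contribute at least $J(R)/2$. For $j\in\mathcal J$ choose in $\mathcal H$ a chain
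$$r_j/16\le h_{j,0}\le\dots\le h_{j,N_j}\le r_j/8$$
of length at least $\frac12L(r_j/16,N_j)\ge L(r_j,N_j)/32$. For $1\le m\le N_j$, assign to $h_{j,m}$ the level $2^mT_{j+1}\in[2T_{j+1},T_j]$.

List all these levels as $t_0>t_1>\cdots$, and let $g_0\ge g_1\ge\cdots$ be the corresponding functions. If the list is finite, continue it with $g_i:=0$ and $t_i:=t_{i-1}/2$. Put $\Delta_i:=g_i-g_{i+1}$. The successor of $h_{j,1}$ in the list is at most $h_{j,0}$. Therefore
$$t_0\le T_0,\qquad t_{i+1}\le t_i/2,\qquad\|g_i\|_\infty\to0,\qquad\sum_i\|\Delta_i\|_\infty\ge J(R)/64.\tag{7}$$

For $t\ge0$ set
$$w_i(t):=\min\{1,t/t_i\},\qquad q_t:=\sum_iw_i(t)\Delta_i .$$
For $t>0$ the weights increase with $i$ and are eventually $1$. Summation by parts gives $q_t=\sum_i(w_i(t)-w_{i-1}(t))g_i$, with $w_{-1}:=0$. This is a finite convex combination, so $q_t\in\mathcal H$.

We claim that $q_t\le\omega(t)$. The $\Delta_i$ coming from the $j$-th chain have sum at most $r_{j+1}/4$, so
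$$q_t\le\frac14\sum_{j\in\mathcal J}r_{j+1}\min\{1,t/T_{j+1}\}.$$
If $T_{j+1}\le t$, then $r_{j+1}\le\omega(t)$, and these terms sum to at most $2\omega(t)$. If $T_{j+1}>t$, then $r_{j+1}/T_{j+1}\le\omega(t)/t$ by concavity of $\omega$. Also,
$$r_{j+1}/T_{j+1}\ge2^{N_j-1}\,r_j/T_j,$$
so these ratios at least double from one element of $\mathcal J$ to the next. Thus the second group of terms also sums to at most $2\omega(t)$, which proves the claim.

For each $\xi$, the function $t\mapsto q_t(\xi)$ is continuous, concave and nondecreasing. Hence
$$\big\{(x,t)\ \big|\ t\ge0,\ \ \langle x,\xi\rangle\le\sigma_S(\xi)+\tfrac12(\omega(t)+q_t(\xi))\ \ \forall\xi\in\Xi\big\}$$
is the epigraph of some $f\in\Gamma(X)$. Since $\frac12(\omega(t)+q_t)\in\mathcal H$, this function equals $h_{S_t}$. Consequently $S^{\omega(t)/2}\subset S_t\subset S^{\omega(t)}$, that is, $\psi(d_S)\le f\le\psi(2d_S)$. In particular, $f$ is continuous.

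If $\Lambda_f$ is infinite, we are done. Otherwise (3), (7) and $w_i(t_i)-w_i(t_{i+1})\ge\frac12$ give
$$\Lambda_f(T_0)\ge\sum_ie(S_{t_i},S_{t_{i+1}})\ge\frac14\sum_i\|\Delta_i\|_\infty\ge\frac{J(R)}{256}.\qquad\square$$

**Remark 2.1** For $\psi(r)=\alpha r$, all $N_j$ equal $1$, so $J(R)=2R$ whatever $S$ is. This is why the shape of $S$ plays no role for weak sharp minima. The constants in (4) have not been optimized. In the linear case, (6) with $s=0$ gives the exact bound $\kappa_f\le1/\alpha$ of [13].

Proposition 2.1 combines [13] with results of Azé and Corvellec [2] and of [3, §2 and Th. 29]. The smallest concave desingularizing function is studied in [12], and (6) is a form of Robinson's estimate [9]. Nested convex sets of infinite total length underlie the counterexample in [3, §4.3]. The interpolation used here, based on the standard representation of concave functions by the functions $\min\{1,t/t_i\}$, keeps both the solution set and the growth prescribed.

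## 3 Solution sets in finite dimension

Let $\dim X=n$, with $2\le n<\infty$, and put
$$p:=\frac{n+1}2,\qquad\theta:=1-\frac1p=\frac{n-1}{n+1}.$$
Suppose first that $S$ is compact, of dimension $k$. Translate it so that $0\in\operatorname{ri}S$.

The Hilbert norm of $v\in\operatorname{span}S$ at $x\in\operatorname{ri}S$ is $\frac12(1/t_++1/t_-)$, where $t_\pm:=\sup\{t\mid x\pm tv\in S\}$. The Hilbert (Busemann) volume $\mu_S$ on $\operatorname{ri}S$ has as density the volume of the Euclidean unit $k$-ball divided by the volume of the unit ball of this norm. For $k=0$ it is the unit mass. For $0<r<1/2$ define
$$V_S(r):=\begin{cases}\mu_S\big((1-r)S\big)&\text{if }k<n,\\ \mu_S\big((1-r)S\setminus(1-2r)S\big)&\text{if }k=n.\end{cases}$$
If $S$ is unbounded and contains no line, set $V_S(r):=\infty$. Finally, let
$$M(r,u):=\min\{u,\ V_S(r)^{1-\theta}u^\theta\},$$
which is read as $u$ when $V_S(r)=\infty$.

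Below, $c$, $C$ and $R_0$ are positive constants depending only on the normed space, on $S$ and on the chosen origin. The values of $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Theorem 3.1** *Let $2\le\dim X=n<\infty$, and let $S$ be a nonempty closed convex set containing no line. There is $R_0>0$ such that, for every gauge $\psi$ and every $R\in\,]0,R_0]$,*
$$\Phi(R)\asymp\int_0^RM\Big(r,\log_2\frac{\psi(R)}{\psi(r)}\Big)\,dr.\tag{8}$$
*In particular, every $f\in\Gamma(S,\psi)$ has a desingularizing function if and only if*
$$\int_0\min\Big\{|\log\psi(r)|,\ V_S(r)^{\frac2{n+1}}|\log\psi(r)|^{\frac{n-1}{n+1}}\Big\}\,dr<\infty.\tag{9}$$

The geometric part of the theorem is the following estimate.

**Proposition 3.2** *Under the same assumptions, $L(r,N)\asymp rM(r,N)$ for $0<r\le R_0$ and all integers $N\ge1$.*

We shall use self-concordant barriers [8, Ch. 2]. Every convex body $K$ has such a barrier $F$, with some parameter $\nu\ge1$. The function $-\ln(r^2-s^2)$ is a barrier for $[-r,r]$ with parameter $2$. For a product of bodies, the barriers and their parameters add.

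A barrier is a $C^3$ convex function on $\operatorname{int}K$ with positive definite Hessian. Writing $\|v\|_x^2:=\langle\nabla^2F(x)v,v\rangle$, one has, for $x\in\operatorname{int}K$,
$$\|v\|_x<1\ \Rightarrow\ x+v\in\operatorname{int}K\ \text{ and }\ (1-\|v\|_x)\|\cdot\|_x\le\|\cdot\|_{x+v}\le\frac{\|\cdot\|_x}{1-\|v\|_x},\tag{10}$$
$$\langle y-x,\nabla F(x)\rangle\le\nu\qquad\forall y\in K.\tag{11}$$
Let $\mu^F$ be the measure with density $(\det\nabla^2F)^{1/2}$.

**Lemma 3.3** *If $x\in\operatorname{int}K$, $y\in K$ and $\|y-x\|_x\ge1$, then*
$$\langle x-y,\nabla F(x)\rangle\ge\tfrac18\|y-x\|_x-2\nu.\tag{12}$$
*Moreover, $\mu^F$ and $\mu_K$ are comparable, with constants depending only on $\nu$ and the dimension.*

*Proof.* Put $\tau:=\|y-x\|_x$, $g(t):=F(x+t(y-x))$ and $t_0:=1/(2\tau)$. By (10), $g''\ge\tau^2/4$ on $[0,t_0]$, so $g'(t_0)\ge g'(0)+\tau/8$. By (11), $(1-t_0)g'(t_0)\le\nu$. Since $t_0\le1/2$, (12) follows.

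Let $Q:=\{v\mid x\pm v\in K\}$. By (10), $Q$ contains the unit ball of $\|\cdot\|_x$. Adding (12) for $y=x\pm v$ shows that $Q$ lies in the ball of radius $16\nu$. The unit ball of the Hilbert norm lies between $Q$ and $2Q$, so the two densities are comparable. □

*Proof of Proposition 3.2.* By (5), a change of norm alters $L$ by at most a constant factor. We therefore work in Euclidean $\mathbb R^n$, with norm $|\cdot|$.

**a) Unbounded sets.** The recession cone of $S$ is nonzero and pointed. Its polar is therefore different from $\mathbb R^n$ and has nonempty interior, on which $\sigma_S$ is finite. As $n\ge2$, the polar has a nonzero boundary point. A supporting hyperplane there gives a recession direction $v$ such that $\langle v,\xi\rangle$ takes negative values arbitrarily close to $0$ for $\xi\in\Xi$.

Choose successively $t_j\ge0$, $\xi_j\in\Xi$ and $s_j\in S$ such that
$$t_j\langle v,\xi_i\rangle\le-r\ \ (i<j),\qquad\langle v,\xi_j\rangle<0,\qquad t_j\langle v,\xi_j\rangle\ge-\frac r4,\qquad\langle s_j,\xi_j\rangle\ge\sigma_S(\xi_j)-\frac r4 .$$
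The points $y_j:=s_j+t_jv+r\xi_j$ lie in $S^r$. They satisfy $\langle y_i,\xi_i\rangle\ge\sigma_S(\xi_i)+r/2$ and $\langle y_j,\xi_i\rangle\le\sigma_S(\xi_i)$ for $j>i$. Adjoin $y_N,\dots,y_1$ to $S$ in this order, taking convex hulls. This gives $L(r,N)\ge rN/2$, while $L(r,N)\le rN$ always holds.

**b) A barrier for compact sets.** Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, with $S\subset\mathbb R^k$. Let $\delta$ be $1$ minus the Minkowski functional of $S$. It is concave, and $(1-r)S=[\delta\ge r]$. Fix a barrier $G$ for $S$ in $\mathbb R^k$ (take $G:=0$ if $k=0$), and put
$$K:=S\times[-r,r]^{n-k},\qquad F(x):=G(x')-\sum_{i>k}\ln(r^2-x_i^2).$$
The parameter $\nu$ of $F$ is independent of $r$. We take $R_0:=1/(128\nu)$.

The measure $\mu:=\mu^F$ is a product. Its first factor is comparable to $\mu_S$. For fixed $-1<a<b<1$, each remaining factor gives $[ar,br]$ a mass independent of $r$.

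Write $E(z,\rho):=\{x\mid\|x-z\|_z\le\rho\}$. By (10), on $E(z,1/4)$ the measure $\mu$ is comparable to the Lebesgue measure associated with the Euclidean norm $\|\cdot\|_z$.

**c) The upper estimate.** Let
$$D:=\begin{cases}[\delta\ge5r/4]\times[-r/2,r/2]^{n-k}&\text{if }k<n,\\ [5r/4\le\delta\le7r/4]&\text{if }k=n.\end{cases}$$
If $z\in D$ and $\|v\|_z\le1$, then $z\pm v\in K$. Concavity of $\delta$ gives
$$\tfrac78\delta(z')\le\delta(z'+v'/8)\le\tfrac98\delta(z').$$
Thus $E(z,1/8)$ lies in $[\delta\ge r]\times[-3r/4,3r/4]^{n-k}$ if $k<n$, and in $[r\le\delta<2r]$ if $k=n$. Either set has $\mu$-measure at most $CV_S(r)$, whereas $\mu(E(z,1/8))\ge c$.

A maximal disjoint family of ellipsoids $E(z,1/8)$, $z\in D$, therefore has at most $CV_S(r)$ members. If $E(x,1/8)$ meets $E(z,1/8)$, then (10) gives $\|x-z\|_z\le\frac18+\frac18(\frac87)^2<\frac12$. So the corresponding ellipsoids $E(z,1/2)$ cover $D$.

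Dilate by $\lambda:=(1-7r/4)^{-1}$. There are constants $c_1\le C_1$ with $S^{c_1r}\setminus S\subset\lambda D$ and $\lambda K\subset S^{C_1r}$. We have thus covered $S^{c_1r}\setminus S$ by at most $CV_S(r)$ ellipsoids $z+E$, each with $E=-E$ and $z+2E\subset S^{C_1r}$.

Consider a chain $A_0\subset\dots\subset A_N$ between $S$ and $S^{c_1r}$. We may assume that its members are closed. Put $a_i:=e(A_i,A_{i-1})$. Whenever $a_i>0$, choose $x_i\in A_i$ and a unit vector $\xi_i$ with
$$\langle x_i,\xi_i\rangle=\sigma_{A_{i-1}}(\xi_i)+a_i .$$
Then $x_i\notin S$, so $x_i$ belongs to a member of the cover.

Fix such a member $z+E$ and consider the indices with $x_i\in z+E$. From $x_i+E\subset S^{C_1r}$ and $\langle x_i,\xi_i\rangle\ge\sigma_S(\xi_i)$ we get $\sigma_E(\xi_i)\le C_1r$. The cap
$$\{y\in x_i+E\mid\langle y-x_i,\xi_i\rangle>\sigma_E(\xi_i)-a_i\}$$
misses $x_j+E$ for $j<i$. These caps are therefore pairwise disjoint subsets of $z+2E$.

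After mapping $E$ linearly onto the unit ball, the $i$-th cap has height at least $a_i/(C_1r)$, and this number is at most $1$. A cap of height $b\le1$ of the unit ball contains a cone of height $b$ and base radius $\sqrt b$, so its volume is at least $cb^p$. Hence $\sum(a_i/r)^p\le C$ over the indices considered.

Summing over the cover and applying Hölder's inequality,
$$\sum_{i=1}^Na_i^p\le Cr^pV_S(r),\qquad\sum_{i=1}^Na_i\le CrV_S(r)^{1-\theta}N^\theta .$$
Together with Lemma 2.3 and $L(r,N)\le rN$, this proves $L(r,N)\le CrM(r,N)$.

**d) The lower estimate.** Define a set $P$ and a vector field $w$ by
$$\begin{aligned}P&:=[\delta\ge r]\times[r/4,r/2]^{n-k},& w(x)&:=(0,\dots,0,1)&&\text{if }k<n,\\ P&:=[r\le\delta<2r],& w(x)&:=x&&\text{if }k=n.\end{aligned}$$
Then $\mu(P)\ge cV_S(r)$. We claim that, for $x\in P$,
$$|\nabla F(x)|\le C/r,\qquad\langle w(x),\nabla F(x)\rangle\ge c\max\{1/r,\ \|w(x)\|_x\}.\tag{13}$$
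The first inequality follows from (11), because $K$ contains a ball of radius $cr$ about $x$. If $k<n$, direct computation gives $\partial_nF(x)\ge1/(2r)$ and $\|w(x)\|_x\le\sqrt5/r$. If $k=n$, the point $x/(1-\delta(x))$ is on the boundary of $K$, so (10) yields
$$\|x\|_x\ge\frac{1-\delta(x)}{\delta(x)}\ge\frac1{4r}\ge32\nu .$$
Now (12) with $y=0$ gives $\langle x,\nabla F(x)\rangle\ge\|x\|_x/16$. This proves (13).

For $0<\varepsilon\le1/16$ and $x\in P$, let
$$W(x):=\{y\mid\|y-x\|_x<\sqrt\varepsilon,\ |F(y)-F(x)|<\varepsilon\}.$$
By Taylor's formula and (10), $|\langle y-x,\nabla F(x)\rangle|\le2\varepsilon$ on $W(x)$. By (13), the norm of $\nabla F(x)$ dual to $\|\cdot\|_x$ is at least $c$. So, in the norm $\|\cdot\|_x$, the set $W(x)$ lies in a ball of radius $\sqrt\varepsilon$ and in a slab of width $C\varepsilon$. Hence $\mu(W(x))\le C\varepsilon^p$.

It follows that there is a constant $c_2>0$ with the following property. If
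$$N\le c_2V_S(r)\varepsilon^{-p},\tag{14}$$
we can choose $N$ points of $P$ successively, each outside the sets $W(\cdot)$ of its predecessors. Relabel them $x_1,\dots,x_N$ so that $F(x_i)$ is nondecreasing, and put $\xi_i:=\nabla F(x_i)$.

Let $j<i$. By the choice of the points and (10), either $F(x_i)-F(x_j)\ge\varepsilon$ or $\|x_j-x_i\|_{x_i}\ge\sqrt\varepsilon/2$. Consequently
$$\langle x_i-x_j,\xi_i\rangle=\big[F(x_i)-F(x_j)\big]+\big[F(x_j)-F(x_i)-\langle x_j-x_i,\xi_i\rangle\big]\ge\frac\varepsilon{16}.\tag{15}$$
Indeed, both brackets are nonnegative. The second, as a function of $x_j$, is nondecreasing along rays from $x_i$. At $\|\cdot\|_{x_i}$-distance $\sqrt\varepsilon/2$ it is at least $\frac12(\frac78)^2\frac\varepsilon4\ge\frac{\varepsilon}{16}$, by (10).

We now move these points out of $S$. By (13), there is a constant $b$ with $br\langle w(x),\nabla F(x)\rangle\ge\nu+1$ on $P$. Put
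$$y_i:=x_i+br\,w(x_i)\in S^{Cr}.$$
The difference $y_i-y_j$ equals $x_i-x_j$ or $(1+br)(x_i-x_j)$, so $\langle y_i-y_j,\xi_i\rangle\ge\varepsilon/16$ for $j<i$. By (11), $\langle y_i-s,\xi_i\rangle\ge1$ for all $s\in S$. Since $|\xi_i|\le C/r$,
$$d\big(y_i,\operatorname{co}(S\cup\{y_1,\dots,y_{i-1}\})\big)\ge c\varepsilon r .$$
Thus $L(Cr,N)\ge c\varepsilon rN$. The choice $\varepsilon:=\min\{1/16,\ (c_2V_S(r)/N)^{1/p}\}$ satisfies (14), and Lemma 2.3 gives $L(r,N)\ge crM(r,N)$. □

*Proof of Theorem 3.1.* We first show that, for compact $S$ and $0<r\le s\le R_0$,
$$cV_S(s)\le V_S(r)\le C(s/r)^{(n-1)/2}V_S(s).\tag{16}$$
By Lemma 2.3,
$$L(s,N)/s\le L(r,N)/r,\qquad mL(r,N)\le L(s,mN)\quad\text{for }m:=\lfloor s/r\rfloor.$$
Insert Proposition 3.2 with $N\ge\max\{V_S(r),V_S(s)\}$. Since $mr\ge s/2$ and $\theta/(1-\theta)=(n-1)/2$, we get (16). Hence
$$M(r,N)\le C(s/r)^\theta M(s,N),$$
and this is trivially true for unbounded $S$ as well.

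Let $I$ be the integral in (8), and let $u(r):=\log_2(\psi(R)/\psi(r))$. For $r\in[r_{j+2},r_{j+1}]$ we have $u(r)\ge N_j$, so
$$M(r,u(r))\ge cL(r,N_j)/r\ge cL(r_j,N_j)/r_j .$$
Integrating and summing gives $I\ge cJ(R)$.

Conversely, $u(r)\le2\sum_{j:\,r_j\ge r}N_j$, and $M(r,\cdot)$ is nondecreasing and subadditive. As $\theta<1$,
$$I\le2\sum_j\int_0^{r_j}M(r,N_j)\,dr\le C\sum_jr_jM(r_j,N_j)\le CJ(R).$$
Theorem 2.2 now gives (8). It also gives the criterion (9), because $u(r)/|\log\psi(r)|$ has a finite positive limit as $r\to0$. □

**Remark 3.1** Sets containing lines reduce to the case above. If $Y$ is the lineality space of $S$, then $\Xi\subset Y^\perp$, so $S\subset X$ and $S/Y\subset X/Y$ have the same function $L$. If $\dim X/Y\ge2$, Theorem 3.1 applies in the quotient. If $\dim X/Y=1$, then $\Xi$ has at most two points, so $L(r,N)\le2r$ and $\Phi(R)\asymp R$ for every gauge.

The bound in [3, Th. 30] corresponds to keeping only the first entry of the minimum in (8). Step c) adapts two ideas from polytope approximation: coverings by Macbeath regions, as in [1] and [11], and passage to outer parallel bodies, as in Dudley [7].

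## 4 Critical exponents and polytopes

For a compact convex set $S$, let $B(\rho)$ be the ball of radius $\rho$ about $0$ in the Hilbert metric of $\operatorname{ri}S$. The upper volume entropy of $S$ is
$$\operatorname{ent}S:=\limsup_{\rho\to\infty}\rho^{-1}\ln\mu_S(B(\rho)).$$
By [11, Lemma 9], for large $\rho$,
$$(1-Ce^{-2\rho})S\subset B(\rho)\subset(1-e^{-2\rho})S.\tag{17}$$

**Corollary 4.1** *Let $2\le\dim X=n<\infty$, and let $S$ be nonempty, compact and convex. Let $\beta>0$, and let $\psi$ be a gauge equal to $\exp(-r^{-\beta})$ near $0$. Put*
$$\beta_S:=\max\Big\{1,\ \frac{n+1-\operatorname{ent}S}{n-1}\Big\}.$$
*If $\beta<\beta_S$, every $f\in\Gamma(S,\psi)$ has a desingularizing function. If $\beta>\beta_S$, some continuous convex $f$ with $\psi(d_S)\le f\le\psi(2d_S)$ has none.*

*Proof.* By (16) and a decomposition into dyadic shells,
$$V_S(r)\le\mu_S((1-r)S)\le C|\ln r|\,V_S(r)$$
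for small $r$. So (17) gives $\limsup_{r\to0}\ln V_S(r)/|\ln r|=\frac12\operatorname{ent}S$.

Hence (9) holds if $\beta<1$ or if $\operatorname{ent}S+(n-1)\beta<n+1$. If both inequalities are strictly reversed, then $sM(s,s^{-\beta})\to\infty$ along a sequence $s\to0$. By (16),
$$\int_0^sM(r,r^{-\beta})\,dr\ge c\,sM(s,s^{-\beta}),$$
so (9) fails. Theorems 3.1 and 2.2 give both conclusions. □

The case $\beta=\beta_S$ is decided by (9). In the plane, (16) gives $\operatorname{ent}S\le1$, so $\beta_S=3-\operatorname{ent}S$. Vernicos [10] constructed planar convex bodies with any prescribed entropy in $[0,1]$. Thus every number in $[2,3]$ is the critical exponent of some solution set in $\mathbb R^2$.

Polytopes all have zero entropy, but (9) still distinguishes among them.

**Corollary 4.2** *Let $2\le\dim X=n<\infty$, let $S$ be a polytope, and put $m:=\min\{\dim S,n-1\}$. For a gauge $\psi$, every $f\in\Gamma(S,\psi)$ has a desingularizing function if and only if*
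$$\int_0|\log r|^{\frac{2m}{n+1}}\,|\log\psi(r)|^{\frac{n-1}{n+1}}\,dr<\infty .$$

*Proof.* For a polytope of dimension $k$, one has $\mu_S(B(\rho))\asymp\rho^k$ for $\rho\ge1$. See [11, Th. 17 and Lemma 23], where the comparable Holmes–Thompson volume is used. If $k<n$, then (17) gives $V_S(r)\asymp|\log r|^k$.

If $k=n$, the numbers $v_j:=V_S(2^{-j})$ satisfy $\sum_{i=2}^jv_i\asymp j^n$ for large $j$. By (16) they are eventually nondecreasing up to a constant factor. Comparing $jv_j$ with the partial sums up to $j$ and up to $2j$, we get $v_j\asymp j^{n-1}$.

In both cases $V_S(r)\asymp|\log r|^m$, which is integrable at $0$. Since
$$0\le V_S(r)^{1-\theta}u^\theta-M(r,u)\le V_S(r),$$
the minimum in (9) may be replaced by its second entry. □

For example, in the plane, growth $\psi(r)=\exp(-r^{-3}|\ln r|^{-4})$ near $0$ guarantees a desingularizing function when $S$ is a point, but not when $S$ is a nondegenerate segment.
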